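# Unfair Batch Schedules Remove the Subsampling Error of Stochastic Gradient Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Gradient Langevin Diffusion (SGLDiff) follows the Langevin diffusion of one data batch at a time. We ask how small its error can be if the batches and switching times are chosen in advance, without seeing the state or the noise. For Gaussian likelihoods and a possibly non-convex prior, every schedule that gives all batches the same share of time has error at least of order $\eta^2$, where $\eta$ is the mean waiting time. Unequal shares break this barrier. For Bayesian linear regression with sufficiently many generic batches, we construct a deterministic schedule with finite switching frequency whose ergodic averages converge to exactly the posterior. The construction also applies to the discrete algorithm SGLD, where it removes the discretisation error as well. At constant step size $\eta$, the order of the data alone brings the total variation error down to $O(e^{-c/\sqrt\eta})$. For non-Gaussian priors it makes any finite family of observables exact. For Gaussian problems in one dimension, the best possible error of SGLDiff is either of order $\eta^2$ or zero, and we determine which.

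## 1 INTRODUCTION AND MAIN RESULTS

Stochastic Gradient Langevin Dynamics (SGLD; Welling and Teh, 2011) samples a posterior with gradients computed from small batches of data. To separate the effect of subsampling from that of time stepping, Jin, Liu and Latz (2024) introduced SGLDiff, in which the Langevin equation of each batch is solved exactly and a Markov chain selects the batch. They bound the stationary bias by a fractional power of the waiting time and interpret it as a best-case error.

Their idealisation makes the integrator perfect but keeps one particular index process. We therefore ask: *what is the best case over all index processes that are independent of the noise?*

One expects a positive error, since every batch pulls the process towards a wrong distribution and the schedule cannot react to the state. We show that this expectation is correct for schedules that use all batches equally, and false in general. A fair schedule always heats the sample. A schedule that slightly favours the stiffer batches can produce a family of colder distributions whose average is exactly the posterior.

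## 2 PROBLEM SETTING

Let $X=\mathbb R^d$ and $I=\{1,\dots,N\}$. Given potentials $\Phi_i$, the target is $\mu\propto e^{-\bar\Phi}$ with $\bar\Phi=\frac1N\sum_i\Phi_i$. We write $\psi_i=\Phi_i-\bar\Phi$ and let $\mathcal P$ be the simplex of probability vectors on $I$. For $p\in\mathcal P$, let $\mu_p\propto\exp(-\sum_ip_i\Phi_i)$.

A *schedule* is a sequence of indices $i_k\in I$ and steps $h_k>0$ with $t_k:=\sum_{j<k}h_j\to\infty$. It may be random, but it is independent of the noise and of the initial value. Put $\boldsymbol i(t)=i_k$ on $[t_k,t_{k+1})$. A schedule drives SGLDiff,

$$\mathrm d\theta_t=-\nabla\Phi_{\boldsymbol i(t)}(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t,$$

as well as SGLD,

$$\theta_{t_{k+1}}=\theta_{t_k}-h_k\nabla\Phi_{i_k}(\theta_{t_k})+\sqrt{2h_k}\,\xi_k .$$

Here the $\xi_k$ are independent standard Gaussian vectors. We hold the SGLD path constant on $[t_k,t_{k+1})$, so that its time averages are the usual step-weighted averages.

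Let $J_T=\#\{k\ge1:t_k\le T\}$. The *mean waiting time is at least* $\eta$ if $\limsup_T\mathbb EJ_T/T\le1/\eta$. A *long-run pair* $(\nu,p)$ is a limit point, as $T\to\infty$, of

$$\Big(\frac1T\int_0^T\mathrm{Law}(\theta_t)\,\mathrm dt,\ \ \frac1T\int_0^T\mathrm{Law}(\boldsymbol i(t))\,\mathrm dt\Big).$$

We call $p$ the *shares*. A schedule is *fair* if its shares are always uniform. The Markov chain of Jin et al. (2024), independent uniform sampling, random reshuffling and symmetric sweeps are all fair.

A deterministic schedule *samples* $\nu$ if, for every $\theta_0\in X$, the measures $\frac1T\int_0^T\delta_{\theta_t}\mathrm dt$ converge weakly to $\nu$ almost surely.

We denote the Wasserstein-1 distance by $\mathcal W$. Constants $c,C>0$ may depend on $d$ and on the potentials, but not on $\eta$ or the schedule unless we say so.

### 2.1 Contributions and outline

From a **learning perspective**,

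- we show that neither subsampling nor discretisation forces any error in Bayesian linear regression, even when the schedule is fixed in advance;
- we show that finitely many batches can make arbitrarily many observables exact under a non-convex prior;
- we prove a second-order lower bound for all fair schedules, and for all schedules in the Gaussian two-batch case.

From a **probabilistic perspective**, the main tool is a decomposition of a Gaussian law into periodic states of a switched dynamic. It is obtained by peeling off a fixed fraction of the mass infinitely often.

Section 3 outlines the constructions and Section 4 the lower bounds. Section 5 lists open problems. Complete proofs are in Appendices A–C.

### 2.2 Main results

The first assumption is in force throughout. It specialises the assumptions of Jin et al. (2024) to a Gaussian likelihood with a general prior.

**Assumption 2.1.** We have $\Phi_i(x)=V(x)+\frac12\langle x,A_ix\rangle-\langle b_i,x\rangle$, with $V\in C^2$ and $A_i$ symmetric. Each $\nabla\Phi_i$ is $L$-Lipschitz, and for some $K,R>0$,

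$$\langle\nabla\Phi_i(x)-\nabla\Phi_i(y),x-y\rangle\ge K|x-y|^2\qquad\text{whenever }|x-y|\ge R.$$

No $\psi_i$ vanishes identically.

The last condition excludes a batch whose potential already equals $\bar\Phi$. A Gaussian prior can be absorbed into $A_i$ and $b_i$. It thus corresponds to $V=0$, in which case $K\,\mathrm{Id}\preceq A_i\preceq L\,\mathrm{Id}$. We write $\bar A=\frac1N\sum_iA_i$.

**Assumption 2.2.** The space $\mathcal S=\mathrm{span}\{\psi_1,\dots,\psi_N\}$ contains

(a) all linear forms and one positive definite quadratic form, or, more strongly,

(b) all linear forms and all quadratic forms.

Consider linear regression with one observation $(a_i,y_i)\in\mathbb R^d\times\mathbb R$ per batch, drawn independently from a Lebesgue density. The point $(a_ia_i^\top,y_ia_i)$ lies on any given affine hyperplane with probability zero. Hence (b) holds almost surely once $N>d(d+3)/2$.

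**Theorem 2.3 (Zero error).** Let $V=0$ and let Assumption 2.2(b) hold. There is $\eta_0>0$ such that the following holds for all $\eta\le\eta_0$, for SGLDiff and for SGLD.

(i) Some deterministic schedule samples $\mu$. Its steps are at most $\eta$, and all but an asymptotic fraction $Ce^{-c/\sqrt\eta}$ of them equal $\eta$. Its shares are $1/N+O(\eta)$, and

$$\lim_{T\to\infty}J_T/T\le\big(1+Ce^{-c/\sqrt\eta}\big)/\eta .$$

(ii) Some deterministic schedule with all steps equal to $\eta$ samples a law $\nu$ with

$$\|\nu-\mu\|_{\rm TV}+\mathcal W(\nu,\mu)\le Ce^{-c/\sqrt\eta}.$$

(iii) For SGLDiff, some stationary random index process has the switching frequency of (i) and satisfies $\mathcal W(\mathrm{Law}(\theta_t),\mu)\le C(1+|\theta_0|)e^{-Kt}$.

The next result allows any prior. The number of observables is not limited by $N$.

**Theorem 2.4 (General priors).** Let Assumption 2.2(a) hold, and let $f_1,\dots,f_k$ be continuous functions of polynomial growth. For all sufficiently small $\eta$, and for each of SGLDiff and SGLD, some deterministic schedule with constant step $\eta$ samples a law $\nu$ with $\nu(f_j)=\mu(f_j)$ for $j=1,\dots,k$.

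For the lower bounds, define $H=|\nabla\bar\Phi|^2-\Delta\bar\Phi$. Integration by parts gives $\mu(H)=0$. When $\nu(\Delta\bar\Phi)>0$, the inequality $\nu(H)>0$ says that the configurational temperature $\nu(|\nabla\bar\Phi|^2)/\nu(\Delta\bar\Phi)$ exceeds one.

**Theorem 2.5 (Fair schedules heat).** Let $\eta\le1$. For SGLDiff, every long-run pair of every schedule with mean waiting time at least $\eta$ satisfies

$$\nu(H)+\sum_ip_i\operatorname{tr}(A_i-\bar A)\ge c\eta^2 .$$

In particular, $\nu(H)-\mu(H)\ge c\eta^2$ for every fair schedule.

An exact schedule for SGLDiff must therefore favour batches of larger total curvature. Unequal shares do not help if the batches differ in only one direction.

**Theorem 2.6 (Collinear batches).** Let $V=0$ and $\dim\mathcal S=1$, as is the case for $N=2$. For SGLDiff and small $\eta$,

$$c\eta^2\le\inf\mathcal W(\nu,\mu)\le C\eta^2,$$

where the infimum runs over the long-run pairs of all schedules with mean waiting time at least $\eta$. The cyclic order attains the upper bound.

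For $d=1$ and $V=0$ this settles our question for small $\eta$. The best-case error is of order $\eta^2$ if the points $(A_i,b_i)\in\mathbb R^2$ are collinear, and it is zero otherwise. The two-batch example plotted by Jin et al. (2024) is of the first kind.

### 2.3 Comparison with discrete-in-time results and related work

Jin et al. (2024) prove $\mathcal W(\nu,\mu)\le C\eta^{c_\Phi}$ with $c_\Phi<1/4$ for their Markov chain and general potentials. For SGLD with independent batches the bias is of first order (Vollmer et al., 2016; Li and Wang, 2022). Decreasing steps remove it (Teh et al., 2016), but then $J_T/T\to\infty$.

The closest results concern better batch orders. Shaw and Whalley (2025) show that random reshuffling gives a variance error $O(\eta+(N\eta)^2)$ in a Gaussian model. Paulin et al. (2025) obtain second order for kinetic Langevin dynamics with symmetric sweeps. Franzese et al. (2022) identify second order as a bottleneck for mini-batch splittings of Hamiltonian samplers, which recalls the order barrier for splittings with positive coefficients (Sheng, 1989). All these schedules are fair. Theorem 2.5 proves such a bottleneck for every fair schedule of SGLDiff, and Theorems 2.3 and 2.4 show that it disappears without fairness.

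Other methods gain accuracy by changing the dynamics. Ye et al. (2026) reach second order by correcting the injected noise. The exact Zig-Zag sampler (Bierkens et al., 2019) and the high-accuracy sampler of Chen et al. (2026) make random decisions that depend on the current state. We leave the update rule unchanged and fix the schedule beforehand. We know of no earlier bias bound beyond second order in this class.

Several of our ingredients are known. Normal location-scale mixtures are not identifiable (Teicher, 1960). The martingale that writes a measure as a mixture of its Gaussian tilts underlies stochastic localisation (Eldan, 2013). Balanced sequences go back at least to Tijdeman (1980), and balanced data orders are used in optimisation by Lu et al. (2022). Concatenating periodic orbits is a standard device of ergodic theory (Sigmund, 1974).

## 3 REMOVING THE ERROR

Let $h_0=\min\{1,K/(4L^2)\}$. We first record two stability properties that do not depend on the schedule.

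**Lemma 3.1.** Fix a deterministic schedule, with steps at most $h_0$ in the case of SGLD.

(i) For each $l\in\mathbb N$, $\sup_t\mathbb E|\theta_t|^{2l}\le C_l(1+\mathbb E|\theta_0|^{2l})$.

(ii) Consider SGLDiff, or SGLD with $V=0$, or SGLD with constant step. For bounded Lipschitz $f$ and $s\le t$,

$$\big|\mathbb E[f(\theta_t)\mid\theta_s=x]-\mathbb E[f(\theta_t)\mid\theta_s=y]\big|\le C_fe^{-c(t-s)}(1+|x|^2+|y|^2).$$

In the third case the constants may depend on the step.

A *cycle* $w$ is a finite word $(j_0,\dots,j_{n-1})$ over $I$ together with a step $h\le h_0$. Its period is $T_w=nh$, and $q(w)\in\mathcal P$ is its vector of letter frequencies. Repeating $w$ gives a periodic schedule. By Lemma 3.1 and the Krylov–Bogolyubov theorem, the transition over one period has an invariant law $\rho_w$, with moments bounded uniformly in $w$. Define

$$\kappa_w=\frac1{T_w}\int_0^{T_w}\mathrm{Law}(\theta_t)\,\mathrm dt,\qquad\theta_0\sim\rho_w .$$

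Mixtures of these laws can be sampled along a single trajectory.

**Lemma 3.2.** Let $w_1,w_2,\dots$ be cycles with steps $h^{(j)}$, all equal in the case of SGLD with $V\ne0$. Let $(\lambda_j)$ be a probability vector with $\sum_j\lambda_j/h^{(j)}<\infty$. Then some deterministic schedule samples $\sum_j\lambda_j\kappa_{w_j}$ and has shares $\sum_j\lambda_jq(w_j)$. For any set $\mathcal J$, it makes asymptotically $\sum_{j\in\mathcal J}\lambda_j/h^{(j)}$ steps per unit time within the cycles $w_j$, $j\in\mathcal J$.

Now let $V=0$. Equip $\mathcal E=\mathbb R^d\times\mathrm{Sym}_d$ with the Euclidean (Frobenius) norm and denote closed balls by $\bar B$. For $z=(m,\Sigma)$ with $\Sigma\succ0$, write $\gamma_z=\mathrm N(m,\Sigma)$. Define $z_p$ and $z_*=(m_*,\Sigma_*)$ by $\mu_p=\gamma_{z_p}$ and $\mu=\gamma_{z_*}$.

Both dynamics map Gaussians to Gaussians. Thus $\kappa_w=\int\gamma_z\,o_w(\mathrm dz)$, where $o_w$ is the time average of a periodic orbit in $\mathcal E$. Such an orbit can be held near any $z_p$.

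**Lemma 3.3.** Let $V=0$. There is $\Lambda$ such that, for all $p\in\mathcal P$ and $h\le h_0$, some cycle $w$ with step $h$ has $|q(w)-p|\le h$ and $\operatorname{supp}o_w\subset\bar B(z_p,\Lambda h)$.

Call a compactly supported probability measure $\pi$ on $\mathcal E$ *neutral* if

$$\int\exp\Big(\mathrm i\langle\xi,x\rangle-\tfrac12\langle\xi,S\xi\rangle\Big)\,\pi(\mathrm dx,\mathrm dS)=1\qquad\text{for all }\xi\in\mathbb R^d .$$

Comparing characteristic functions gives $\int\gamma_{z+y}\,\pi(\mathrm dy)=\gamma_z$ whenever all covariances involved are positive definite. Neutrality is preserved by convolution and by the dilations $D_r(x,S)=(\sqrt r\,x,rS)$. The key lemma says that *any* measure on a certain ball is a fixed fraction of a neutral one.

**Lemma 3.4.** There are $\alpha\in(0,1)$ and balls $\bar B(y_0,\varrho)\subset\bar B(0,R_0)\subset\mathcal E$, depending only on $d$, with the following property. To every probability measure $o$ on $\bar B(y_0,\varrho)$ one can assign, weakly continuously, a probability measure $o^\sharp$ on $\bar B(0,R_0)$ such that $\alpha o+(1-\alpha)o^\sharp$ is neutral.

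### Proof sketch of Theorem 2.3

We apply Lemma 3.4, dilated to scale $r\asymp h$, to an orbit from Lemma 3.3. This writes each Gaussian near $\mu$ as $\alpha\kappa_w$ plus a mixture of Gaussians whose parameters have moved by $O(\sqrt h)$. We then decompose these Gaussians in the same way.

With $h=\eta$, we can repeat this about $\eta^{-1/2}$ times before the parameters leave the neighbourhood of $z_*$ covered by the $z_p$. The mass left over is exponentially small in $\eta^{-1/2}$. For that mass we let $h$ decrease polynomially. The total displacement then stays bounded, and the geometric weights keep the switching frequency finite.

### Proof sketch of Theorem 2.4

For $V\ne0$ the laws $\kappa_w$ no longer have a finite-dimensional description, so we use convexity instead.

**Lemma 3.5.** Let Assumption 2.2(a) hold, and let $f$ be continuous, non-constant and of polynomial growth. Then $\mu_p(f)>\mu(f)$ for some rational $p\in\mathcal P$.

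**Lemma 3.6.** Fix a word with letter frequencies $q$, and let $w_\eta$ be the corresponding cycle with step $\eta$. Then $\kappa_{w_\eta}(f)\to\mu_q(f)$ as $\eta\downarrow0$, for every continuous $f$ of polynomial growth.

By Lemma 3.5, the vector of target expectations is interior to the convex hull of finitely many vectors of expectations under the $\mu_p$. By Lemma 3.6, it remains in the hull when each $\mu_p$ is replaced by the law of a cycle.

## 4 THE SECOND-ORDER BARRIER

In this section we consider SGLDiff with a deterministic schedule and $\theta_0\sim\mu$. Let $\rho_t$ be the density of $\theta_t$, and let $\mathcal I(\rho)=\int|\nabla\log(\rho/\mu)|^2\rho$ be the relative Fisher information.

**Lemma 4.1.** For all $T>0$,

$$\int_0^T\Big(\rho_t(H)+\operatorname{tr}(A_{\boldsymbol i(t)}-\bar A)\Big)\mathrm dt\ge\int_0^T\mathcal I(\rho_t)\,\mathrm dt-C .$$

**Lemma 4.2.** For all $T>0$ and $\ell\in(0,1]$,

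$$\int_0^T\mathcal I(\rho_t)\,\mathrm dt\ge c\,\ell^3\big(\lfloor T/\ell\rfloor-J_T\big).$$

### Proof sketch of Theorems 2.5 and 2.6

Lemma 4.1 is an entropy balance. Its right-hand side accumulates non-negative terms, so errors made at different times cannot cancel in the observable $H$. Lemma 4.2 expresses that a single batch moves $\rho_t$ at non-zero speed near $\mu$. Taking $\ell=\eta/2$ gives Theorem 2.5.

For collinear batches, a logarithmic test function shows that the imbalance of the shares is itself controlled by the error. The trace term can then be absorbed.

## 5 CONCLUSIONS AND OPEN PROBLEMS

In the class studied here, the second-order bottleneck of SGLDiff comes from giving the batches equal time. Subsampling alone need not cause any error. Our schedules are computed from the whole data set, and we have not controlled their constants in $d$ and $N$. They determine what is possible and are not proposed as practical algorithms.

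**Constant steps.** Theorem 2.3(i) uses an exponentially small fraction of shorter steps. We do not know whether the error can be exactly zero when all steps are equal.

**Fewer batches.** For $V=0$ and $d\ge2$, the best-case error is open in general when $1<\dim\mathcal S<d(d+3)/2$.

**General priors.** The schedule in Theorem 2.4 depends on the observables. It would be interesting to find the best rate in total variation, and how it depends on the regularity of $V$.

---

# Supplementary Materials

We write $\mathcal L_i=\Delta-\langle\nabla\Phi_i,\nabla\rangle$ and $\mathcal L=\frac1N\sum_i\mathcal L_i$. Since $\sum_i\psi_i=0$, we have the following fact.

**(F)** Every sufficiently small $\psi\in\mathcal S$ satisfies $\bar\Phi+\psi=\sum_ip_i\Phi_i$ for some $p\in\mathcal P$. We can choose $p$ affine in $\psi$ and uniform at $\psi=0$.

## A Proof of Theorem 2.3

### A.1 Proof of Lemma 3.1

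Assumption 2.1 gives $\langle x,\nabla\Phi_i(x)\rangle\ge\frac K2|x|^2-C$. For SGLDiff, (i) follows from Itô's formula. For $h\le h_0$ we have

$$|x-h\nabla\Phi_i(x)|^2\le(1-Kh/2)|x|^2+Ch .$$

Take $l$-th powers and use convexity. Adding the noise increases the $2l$-th moment by at most $C_lh(1+|x|^{2l-2})$. Hence

$$\mathbb E|\theta_{t_{k+1}}|^{2l}\le(1-Kh_k/4)\,\mathbb E|\theta_{t_k}|^{2l}+C_lh_k,$$

which proves (i) for SGLD.

We turn to (ii). By Eberle (2016), each diffusion $\mathcal L_i$ contracts, at a rate $c>0$, a transport distance equivalent to $\mathcal W$. The distance and the rate can be chosen to depend only on $K,L,R$, so the contractions compose along any schedule.

For SGLD with $V=0$, synchronous coupling contracts by the factor $1-Kh_k$ in each step.

For SGLD with constant step, the $N$ transition kernels share a geometric drift condition for $|x|^2$. Being Gaussian, they also share a minorisation on every ball. By Hairer and Mattingly (2011), a kernel with these properties strictly contracts the total variation norm with weight $1+\beta|x|^2$, where $\beta>0$ and the contraction factor depend only on the drift and minorisation constants. Again the contractions compose. ∎

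### A.2 Proof of Lemma 3.2

The schedule proceeds in rounds. In round $n$, for each $j\le\sqrt n$, run $w_j$ for $\lfloor n\lambda_j/T_{w_j}\rfloor$ periods. The time given to $w_j$ is $n\lambda_{j,n}$, where $\lambda_{j,n}\le\lambda_j$ and $\lambda_{j,n}\to\lambda_j$.

By dominated convergence, round $n$ lasts $n(1+o(1))$, and its shares and step counts per unit time have the stated limits. The first $n$ rounds last about $n^2/2$, so an incomplete round is negligible.

Let $f$ be bounded and Lipschitz. By Lemma 3.1, starting a block from the current law instead of $\rho_{w_j}$ changes $\int\mathbb Ef(\theta_t)\mathrm dt$ over that block by $O(1)$. The integral over round $n$ is therefore

$$n\sum_j\lambda_{j,n}\kappa_{w_j}(f)+O(\sqrt n).$$

Thus the expected time average converges to $\sum_j\lambda_j\kappa_{w_j}(f)$.

Lemma 3.1 also gives $|\mathrm{Cov}(f(\theta_s),f(\theta_t))|\le Ce^{-c|t-s|}$, so the time average has variance $O(1/T)$. The Borel–Cantelli lemma gives almost sure convergence along $T=1,4,9,\dots$, and boundedness of $f$ extends it to all $T$. We conclude with a countable convergence-determining family of such $f$. ∎

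### A.3 Proof of Lemma 3.3

One step with batch $i$ maps $\gamma_z$ to $\gamma_{F_{i,h}(z)}$, where $F_{i,h}$ is affine. Its linear part is $M_{i,h}(m,\Sigma)=(Gm,G\Sigma G)$, with $G=e^{-hA_i}$ for SGLDiff and $G=\mathrm{Id}-hA_i$ for SGLD. In both cases $\|M_{i,h}\|\le e^{-Kh}$ and $M_{i,h}=\mathrm{Id}+O(h)$. Moreover, uniformly on bounded sets,

$$F_{i,h}(z)=z+hv_i(z)+O(h^2),\qquad v_i(m,\Sigma)=(b_i-A_im,\ 2\,\mathrm{Id}-A_i\Sigma-\Sigma A_i).$$

The point $z_p$ is the zero of $\sum_ip_iv_i$ and is Lipschitz in $p$.

Choose a rational $q=(n_i/n)_i\in\mathcal P$ with $|q-p|\le h$. For each $i$, mark the points $1/n_i,2/n_i,\dots,n_i/n_i$ with the letter $i$. Reading all marks in increasing order, with ties broken arbitrarily, gives a word $(j_0,\dots,j_{n-1})$.

Suppose the $k$-th mark is at $x$, and let $c_i(k)$ count the letter $i$ among the first $k$ marks. Then $|c_i(k)-n_ix|\le1$, hence $|k-nx|\le N$ and $|c_i(k)-kq_i|\le N+1$. Extend the word periodically. The sums

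$$s_k=\sum_{l<k}v_{j_l}(z_q)=\sum_i\big(c_i(k)-kq_i\big)v_i(z_q)$$

are periodic, and bounded uniformly in $p$ and $h$.

Let $(z_k)$ be the periodic orbit and put $y_k=z_k-z_q-hs_k$. Then

$$y_{k+1}=M_{j_k,h}\,y_k+h(M_{j_k,h}-\mathrm{Id})s_k+O(h^2)=M_{j_k,h}\,y_k+O(h^2).$$

By periodicity, $\max_k|y_k|\le e^{-Kh}\max_k|y_k|+Ch^2$, so $\max_k|y_k|\le Ch$. Between grid points the orbit moves by $O(h)$. ∎

### A.4 Proof of Lemma 3.4

*A neutral measure with a density.* Let $B$ be a one-dimensional Brownian motion, and let $\tau$ be the minimum of $1$ and its exit time from $(-1,1)$. Let $U$ be uniform on $[1,2]$ and independent of $B$. Optional stopping for $\exp(\mathrm i\lambda B_t+\lambda^2t/2)$ shows that, for every $e\in\mathbb R^d$,

$$\big(UB_\tau\,e,\ -U^2\tau\,ee^\top\big)\tag{A.1}$$

has a neutral law.

The pair $(UB_\tau,U^2\tau)$ has a bounded density on $\mathbb R^2$. On $\{\tau=1\}$, the variable $B_\tau$ has a bounded density, and the map $(x,u)\mapsto(ux,u^2)$ is injective with Jacobian $2u^2\ge2$. On $\{\tau<1,B_\tau=\pm1\}$, the variable $\tau$ has a density bounded by that of the hitting time of $1$, which is bounded. Here the map $(t,u)\mapsto(\pm u,u^2t)$ is injective with Jacobian of modulus $u^2\ge1$.

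Let $\mathcal U$ consist of the standard basis vectors and their pairwise sums. Then $\mathcal U$ spans $\mathbb R^d$ and $\{ee^\top:e\in\mathcal U\}$ spans $\mathrm{Sym}_d$. Add independent copies of (A.1), one for each $e\in\mathcal U$. The law of the sum is neutral. It is the image of a bounded, compactly supported density under a linear surjection onto $\mathcal E$, so it has a bounded density. Its convolution with itself is a neutral measure $\pi$ with a continuous density, supported in some $\bar B(0,R_0)$.

*Peeling.* Choose a ball $\bar B(y_0,2\varrho)$ on which $\pi\ge c_0>0$. Let $\pi'$ be the image of $\pi$ under a dilation $D_\varepsilon$ so small that $\operatorname{supp}\pi'\subset\bar B(0,\varrho)$. Put $\alpha=\min\{1/2,\ c_0/\sup\pi'\}$.

If $o$ is supported in $\bar B(y_0,\varrho)$, then $o*\pi'$ is supported in $\bar B(y_0,2\varrho)$ and has density at most $\sup\pi'$. Hence

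$$o^\sharp=\frac{\pi-\alpha\,o*\pi'}{1-\alpha}$$

is a probability measure on $\bar B(0,R_0)$, and it depends weakly continuously on $o$. Since $\pi'$ is neutral, $o$ and $o*\pi'$ give the same value to the integral in the definition of neutrality. So $\alpha o+(1-\alpha)o^\sharp$ gives the same value as $\pi$, namely $1$. ∎

### A.5 Proof of Theorem 2.3

By Assumption 2.2(b) and (F), there are $a>0$ and a smooth map $p:\bar B(z_*,2a)\to\mathcal P$ with $z_{p(z)}=z$ and $p(z_*)$ uniform. Put $\Gamma=R_0\sqrt{\Lambda/\varrho}$.

*One stage.* Let $h\le h_0$ be so small that $r:=\Lambda h/\varrho\le1$ and $\Gamma\sqrt h\le a$. Note that $|D_ry|\le\sqrt r|y|$ and $|D_r^{-1}y|\le|y|/r$.

Fix an enumeration of the words. For $z\in\bar B(z_*,a)$, let $w(z,h)$ be the first cycle of step $h$ that satisfies the conclusion of Lemma 3.3 for $p(z+D_ry_0)$. Each word qualifies on a closed set of $z$, so this choice is Borel.

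The image $o$ of $o_{w(z,h)}$ under $z'\mapsto D_r^{-1}(z'-z)$ is supported in $\bar B(y_0,\varrho)$. Let $Q_h(z,\cdot)$ be the image of $o^\sharp$ under $y\mapsto z+D_ry$. This is a Markov kernel, and Lemma 3.4 gives

$$\gamma_z=\alpha\,\kappa_{w(z,h)}+(1-\alpha)\int\gamma_{z'}\,Q_h(z,\mathrm dz').\tag{A.2}$$

Both $o_{w(z,h)}$ and $Q_h(z,\cdot)$ are supported in $\bar B(z,\Gamma\sqrt h)$.

*Iteration.* Let $n=\lfloor a/(2\Gamma\sqrt\eta)\rfloor$, and put

$$\eta_k=\eta\quad(0\le k<n),\qquad\eta_k=\eta\,(k-n+2)^{-4}\quad(k\ge n).$$

For small $\eta$ we have $\Gamma\sum_k\sqrt{\eta_k}\le a/2+\Gamma\sqrt\eta\le a$. The Markov chain with $Z_0=z_*$ and $Z_{k+1}\sim Q_{\eta_k}(Z_k,\cdot)$ therefore never leaves $\bar B(z_*,a)$.

Let $\mathsf k$ be independent of this chain, with $\mathbb P(\mathsf k=k)=\alpha(1-\alpha)^k$ for $k\ge0$. Put $\mathsf w=w(Z_{\mathsf k},\eta_{\mathsf k})$. After $k$ applications of (A.2) the remainder has mass $(1-\alpha)^k$. Letting $k\to\infty$ gives

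$$\mu=\mathbb E\,\kappa_{\mathsf w}.\tag{A.3}$$

The random cycle $\mathsf w$ takes countably many values, and

$$\mathbb E\big[\eta_{\mathsf k}^{-1};\ \mathsf k\ge n\big]=\frac{(1-\alpha)^n}{\eta}\sum_{j\ge0}\alpha(1-\alpha)^j(j+2)^4\le\frac C\eta\,e^{-c/\sqrt\eta}.$$

*Part (i).* Lemma 3.2, applied to the law of $\mathsf w$, gives all claims except the one on the shares. Let $\Pi=\mathbb E\,o_{\mathsf w}$. The orbit of $\mathsf w$ lies within distance $\min\{a,\Gamma(\mathsf k+1)\sqrt\eta\}$ of $z_*$, so $\int|z-z_*|^2\mathrm d\Pi=O(\eta)$. Comparing means and covariances in (A.3),

$$\int(m-m_*)\,\mathrm d\Pi=0,\qquad\int(\Sigma-\Sigma_*)\,\mathrm d\Pi=-\int(m-m_*)(m-m_*)^\top\mathrm d\Pi=O(\eta).$$

By Lemma 3.3, $q(\mathsf w)=p(z)+O(\eta)$ for every $z$ on the orbit of $\mathsf w$. Taylor expansion of $p$ at $z_*$ gives $\mathbb E\,q(\mathsf w)=\int p\,\mathrm d\Pi+O(\eta)=p(z_*)+O(\eta)$.

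*Part (ii).* Apply Lemma 3.2 to the law of $\mathsf w$ given $\mathsf k<n$. All steps then equal $\eta$. The sampled law $\nu$ satisfies $\mu=(1-\varepsilon)\nu+\varepsilon\nu'$ with $\varepsilon=(1-\alpha)^n$. Both $\nu$ and $\nu'$ have bounded first moments, which gives the claim.

*Part (iii).* Draw $\mathsf w$ and repeat it forever, starting at a uniformly random phase. This index process is stationary, with switching frequency $\mathbb E\,\eta_{\mathsf k}^{-1}$. Start a second solution from the periodic law of $\mathsf w$ at that phase. By (A.3), its unconditional law is $\mu$ at all times. Under synchronous coupling, its distance from $\theta_t$ contracts at rate $K$. ∎

## B Proof of Theorem 2.4

### B.1 Proof of Lemma 3.5

The measures $\mu_p$ have uniformly Gaussian tails, so $p\mapsto\mu_p(f)$ is continuous. We may assume $\mu(f)=0$. If the lemma fails, then $\mu_p(f)\le0$ for all $p\in\mathcal P$.

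By Assumption 2.2(a) and (F), there are $Q\succ0$ and $a>0$ such that $e^{\langle y,x\rangle-s\langle x,Qx\rangle/2}\mu(\mathrm dx)$ is proportional to some $\mu_p$ whenever $|y|\le a$ and $0\le s\le a$. On this cylinder,

$$\varphi(y,s):=\int f(x)\,e^{\langle y,x\rangle-s\langle x,Qx\rangle/2}\,\mu(\mathrm dx)\le0 .$$

Let $Y_t=Q^{1/2}W_t$, and let $\tau$ be the minimum of $a$ and the exit time of $Y$ from $\{|y|<a\}$. Optional stopping and Fubini's theorem give $\mathbb E\,\varphi(Y_\tau,\tau)=\mu(f)=0$. Hence $\varphi(Y_\tau,\tau)=0$ almost surely.

On $\{\tau=a\}$, the variable $Y_\tau$ has a positive density in the open ball. So $\varphi(\cdot,a)$ vanishes on that ball. Uniqueness of Laplace transforms gives $f=0$, a contradiction. ∎

### B.2 Proof of Lemma 3.6

Let the word be $(j_0,\dots,j_{n-1})$ and let $\theta_0\sim\rho_{w_\eta}$. By the moment bounds, $\mathbb E|\theta_t-\theta_0|=O(\sqrt\eta)$ for $t\le n\eta$. For $\phi\in C_c^\infty$ the functions $\mathcal L_i\phi$ are Lipschitz. Itô's formula for SGLDiff, or Taylor's formula for SGLD, therefore gives

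$$0=\mathbb E\big[\phi(\theta_{n\eta})-\phi(\theta_0)\big]=\eta\sum_{k<n}\rho_{w_\eta}(\mathcal L_{j_k}\phi)+O(\eta^{3/2}).$$

Every weak limit point $\rho$ of $\rho_{w_\eta}$ thus satisfies $\rho(\sum_iq_i\mathcal L_i\phi)=0$ for all $\phi\in C_c^\infty$. By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), such a measure is invariant for the diffusion generated by $\sum_iq_i\mathcal L_i$. Hence $\rho=\mu_q$.

Finally, $\mathcal W(\kappa_{w_\eta},\rho_{w_\eta})=O(\sqrt\eta)$, and the uniform moment bounds extend weak convergence to functions of polynomial growth. ∎

### B.3 Proof of Theorem 2.4

After discarding redundant functions, we may assume that $1,f_1,\dots,f_k$ are linearly independent. Put $\mathbf f=(f_1,\dots,f_k)$. By Lemma 3.5, every unit vector $\xi\in\mathbb R^k$ admits a rational $p$ with $\langle\xi,\mu_p(\mathbf f)-\mu(\mathbf f)\rangle>0$. By compactness of the sphere, there are finitely many rational $p^1,\dots,p^J$ and $\varepsilon>0$ such that

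$$\max_j\big\langle\xi,\mu_{p^j}(\mathbf f)-\mu(\mathbf f)\big\rangle\ge2\varepsilon\qquad\text{whenever }|\xi|=1 .$$

Choose cycles $w_j$ with fixed words of frequencies $p^j$ and with step $\eta$. By Lemma 3.6, for small $\eta$ the same inequality holds with $\kappa_{w_j}$ in place of $\mu_{p^j}$ and $\varepsilon$ in place of $2\varepsilon$.

No hyperplane separates $\mu(\mathbf f)$ from the points $\kappa_{w_j}(\mathbf f)$. Therefore $\mu(\mathbf f)=\sum_j\lambda_j\kappa_{w_j}(\mathbf f)$ for some probability vector $\lambda$, and Lemma 3.2 provides the schedule. ∎

## C Proofs of Theorems 2.5 and 2.6

### C.1 Proof of Lemma 4.1

We use the energy identity for Fokker–Planck equations with semiconvex potential (Ambrosio et al., 2008, Section 11.2). While batch $i$ is active, $\int\rho_t\log\rho_t+\rho_t(\Phi_i)$ is absolutely continuous, with derivative $-\int|\nabla\log\rho_t+\nabla\Phi_i|^2\rho_t$. This requires finite entropy and second moment at the start of the interval, which holds by induction.

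Put $\mathcal F(\rho)=\int|\nabla\rho|^2/\rho$. For $\Phi\in C^2$ with bounded Hessian, integration by parts gives

$$\int|\nabla\log\rho+\nabla\Phi|^2\rho=\mathcal F(\rho)+\rho\big(|\nabla\Phi|^2-2\Delta\Phi\big).\tag{C.1}$$

By Itô's formula, $\frac{\mathrm d}{\mathrm dt}\rho_t(\Phi_i)=\rho_t(\Delta\Phi_i-|\nabla\Phi_i|^2)$. Using (C.1) first for $\Phi_i$ and then for $\bar\Phi$, we obtain for almost every $t$

$$\frac{\mathrm d}{\mathrm dt}\int\rho_t\log\rho_t=-\mathcal F(\rho_t)+\rho_t(\Delta\Phi_i)=-\mathcal I(\rho_t)+\rho_t(H)+\rho_t(\Delta\psi_i).$$

Here $\Delta\psi_i=\operatorname{tr}(A_i-\bar A)$. Integrate over $[0,T]$. The second moments are uniformly bounded, so $\int\rho_T\log\rho_T\ge-C$, and the lemma follows. ∎

### C.2 Proof of Lemma 4.2

Since $\langle x,\nabla\bar\Phi(x)\rangle\ge|x|$ outside a ball, $\mu$ satisfies a Poincaré inequality with some constant $C_P$ (Bakry et al., 2008). Applying it to $\sqrt{\rho/\mu}$ gives

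$$\|\rho-\mu\|_{L^1}^2\le4\Big(1-\Big(\int\sqrt{\rho\mu}\Big)^2\Big)\le C_P\,\mathcal I(\rho).$$

We have $\mu(\mathcal L_i\phi)=-\mu(\langle\nabla\psi_i,\nabla\phi\rangle)$, and $\psi_i$ is not constant. A suitable multiple of a cut-off of $\psi_i$ therefore gives $\phi_i\in C_c^\infty$ with $\mu(\mathcal L_i\phi_i)=1$.

Suppose batch $i$ is active throughout $(s,s+\ell)$. On this interval,

$$\frac{\mathrm d}{\mathrm dt}(\rho_t-\mu)(\phi_i)=1+(\rho_t-\mu)(\mathcal L_i\phi_i).$$

Multiply by $(t-s)(s+\ell-t)$ and integrate by parts. This yields

$$\frac{\ell^3}6\le C\ell\int_s^{s+\ell}\|\rho_t-\mu\|_{L^1}\,\mathrm dt\le C\ell^{3/2}\Big(\int_s^{s+\ell}\mathcal I(\rho_t)\,\mathrm dt\Big)^{1/2}.$$

So the interval contributes at least $c\ell^3$. Among the first $\lfloor T/\ell\rfloor$ intervals $(k\ell,(k+1)\ell)$, at most $J_T$ contain a switch. ∎

### C.3 Proof of Theorem 2.5

Condition on the schedule. By Lemma 3.1(ii), long-run pairs are the same for all initial laws with finite second moment, so we may take $\theta_0\sim\mu$. Lemma 4.2 with $\ell=\eta/2$ gives

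$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathcal I(\rho_t)\,\mathrm dt\ge c\Big(\frac\eta2\Big)^3\Big(\frac2\eta-\frac1\eta\Big)=\frac c8\,\eta^2 .\tag{C.2}$$

Now take expectations in Lemma 4.1 and divide by $T$. The function $H$ is continuous with quadratic growth, and fourth moments are uniformly bounded. We may therefore pass to the limit along the sequence that defines $(\nu,p)$. ∎

### C.4 Proof of Theorem 2.6

Write $\psi_i=u_i\psi$, with $\psi(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle\not\equiv0$ and $\sum_iu_i=0$. Given the schedule, $\rho_t=\gamma_{z_t}$ with $\dot z_t=v_{\boldsymbol i(t)}(z_t)$ and $z_0=z_*$. This path stays in the compact convex set

$$\mathcal Z=\big\{|m|\le\max_i|b_i|/K,\ \ L^{-1}\mathrm{Id}\preceq\Sigma\preceq K^{-1}\mathrm{Id}\big\}.$$

Pass to a subsequence along which the time-averaged law of $(z_t,\boldsymbol i(t))$ converges. Let $\mathsf M$ denote expectation under the limit, so that $\nu=\mathsf M\gamma_z$. Put

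$$y=z-z_*,\qquad u=u_{\boldsymbol i},\qquad\mathsf D=\mathsf M|y|^2,\qquad\omega=\mathcal W(\nu,\mu).$$

On $\mathcal Z$ we have

$$\mathcal I(\gamma_z)=|\bar A(m-m_*)|^2+\|\bar A(\Sigma-\Sigma_*)\Sigma^{-1/2}\|_F^2\asymp|y|^2 .$$

Hence (C.2) and Lemma 4.1 give

$$\mathsf D\ge c\eta^2,\qquad c\,\mathsf D\le\nu(H)+\mathsf M[u]\operatorname{tr}A .\tag{C.3}$$

*Step 1.* We show that for every smooth $f$ of polynomial growth and every $\varepsilon>0$,

$$|\nu(f)-\mu(f)|\le C_{f,\varepsilon}\,\omega+\varepsilon\mathsf D .\tag{C.4}$$

For $G\in C^2(\mathcal Z)$, Taylor's formula gives

$$\big|\mathsf MG-G(z_*)-\langle\nabla G(z_*),\mathsf My\rangle\big|\le\|G\|_{C^2}\,\mathsf D .\tag{C.5}$$

Apply this to $G(z)=\gamma_z(e^{\mathrm i\langle\xi,\cdot\rangle})$ for $\xi$ in the set $\mathcal U$ of Appendix A.4. The derivatives of these functions at $z_*$ separate the points of $\mathcal E$, and the test functions are Lipschitz. Thus $|\mathsf My|\le C(\omega+\mathsf D)$.

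Now write $f=f_0+f_1$, where $f_0$ is a smooth cut-off of $f$ to a large ball. As the ball grows, $z\mapsto\gamma_z(f_1)$ tends to zero in $C^2(\mathcal Z)$. Bounding the error for $f_0$ by a multiple of $\omega$, and the error for $f_1$ by (C.5), proves (C.4).

*Step 2.* The path satisfies

$$\dot y=u\,\mathsf e-(M_0+uM_1)y,\qquad\mathsf e=(b-Am_*,\ -A\Sigma_*-\Sigma_*A)\ne0,\tag{C.6}$$

with fixed linear maps $M_0$ and $M_1$, where $M_0(m,\Sigma)=(\bar Am,\bar A\Sigma+\Sigma\bar A)$ is invertible. The time derivative of the bounded quantity $y\otimes y$ averages to zero. Hence $\mathsf e\otimes\mathsf M[uy]+\mathsf M[uy]\otimes\mathsf e=O(\mathsf D)$, and therefore

$$|\mathsf M[uy]|\le C\mathsf D .\tag{C.7}$$

*Step 3.* Suppose $A\ne0$. Let $\mathsf n$ be a unit eigenvector of $A$ with eigenvalue $\lambda\ne0$. Then $\zeta=\langle\mathsf n,\nabla\psi\rangle$ is an affine function with gradient $\lambda\mathsf n$. For $\delta>0$, put $g=\frac1{2\lambda}\log(\zeta^2+\delta)$, so that

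$$\langle\nabla\psi,\nabla g\rangle=1-\frac{\delta}{\zeta^2+\delta}.$$

The time derivative of $\gamma_{z_t}(g)$ averages to zero, which gives

$$\mathsf M[u]=\nu(\mathcal Lg)+\mathsf M[uG_\delta],\qquad G_\delta(z)=\gamma_z\Big(\frac\delta{\zeta^2+\delta}\Big).$$

The set $\{\zeta=0\}$ is a hyperplane, so dominated convergence gives $\|G_\delta\|_{C^2(\mathcal Z)}\to0$ as $\delta\downarrow0$. By Taylor's formula and (C.7),

$$|\mathsf M[uG_\delta]|\le\|G_\delta\|_{C^2}\big(|\mathsf M[u]|+C\mathsf D\big).$$

Choose $\delta$ small and apply (C.4) to $\mathcal Lg$, for which $\mu(\mathcal Lg)=0$. For every $\varepsilon>0$ we obtain $|\mathsf M[u]|\le C_\varepsilon\omega+\varepsilon\mathsf D$.

*Lower bound.* Insert this estimate, and (C.4) for $f=H$, into (C.3). If $A=0$, only the latter is needed. For small enough $\varepsilon$ we get $\mathsf D\le C\omega$, and hence $\omega\ge c\eta^2$.

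*Upper bound.* Take the cycle $(1,\dots,N)$ with step $\eta$. The proof of Lemma 3.3 with uniform $q$ gives $|y|\le C\eta$ on its orbit, so $\mathsf D\le C\eta^2$. Since $\mathsf M[u]=0$, averaging (C.6) and using (C.7) gives

$$M_0\,\mathsf My=-M_1\,\mathsf M[uy]=O(\eta^2).$$

For $1$-Lipschitz $f$ with $f(0)=0$, the functions $z\mapsto\gamma_z(f)$ are uniformly bounded in $C^2(\mathcal Z)$. By (C.5) and Kantorovich duality, $\omega\le C\eta^2$. ∎
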